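# Limits of Rate Control with Pairwise Inter-session Network Coding: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In pairwise inter-session network coding, every transmitted packet depends on at most two source packets. Routing always supports half of the rates that such codes support. We prove that, unless P = NP, no polynomial-time algorithm guarantees a larger constant fraction, even for two unicast sessions on a directed acyclic graph. Given demands $r_1,r_2$, it is NP-hard to distinguish networks in which a pairwise XOR code meets both demands from networks in which every pairwise code satisfies $R_1/r_1+R_2/r_2\le 1+\epsilon$. The converse covers nonlinear zero-error codes of any alphabet size and block length, and it persists when a packet may depend on any fixed number of source packets. When the number of sessions is part of the input and packets may depend on $d$ source packets, we prove that the approximation threshold is exactly $d$, for each fixed $d\ge2$.**

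***Index Terms*—Inter-session network coding, multiple unicast, rate control, sparse codes, hardness of approximation, fairness.**

## I. Introduction and Related Work

A rate control algorithm maximizes a utility function over a region of achievable rates. Coding across sessions enlarges this region, but the enlargement helps only if an algorithm can optimize over it. Practical proposals therefore limit the number of packets that may be mixed.

The butterfly shows what is at stake. Routing supports the triangle $R_1+R_2\le1$, and one XOR extends the triangle to the unit square. Wang and Shroff [2] characterized the networks in which two packets can be delivered together. Khreishah, Wang, and Shroff [1] superposed such two-packet configurations to obtain the *pairwise inter-session network coding* (PINC) region, and gave a distributed algorithm that maximizes utility over it. Their motivation is that no coded symbol involves more than two original symbols. Many codes with this property are not superpositions of two-packet configurations. We ask how much of their gain a better formulation could capture efficiently.

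Earlier algorithms treat special families of pairwise codes. Traskov *et al.* [3] describe butterfly-based XOR codes by linear constraints, and Ho [4] gives polynomial-time algorithms for a flow-based class of pairwise XOR codes. Closest to our question, Chaudhry *et al.* [5] find optimal vector index codes with two packets per transmission in polynomial time.

Existing hardness results are of other kinds. Langberg and Sprintson [6] prove inapproximability under the Unique Games Conjecture when the vector dimension or alphabet is fixed. Chawin and Haviv [7] prove NP-hardness of approximating scalar linear index coding. Both use many sessions, and neither covers unbounded block lengths. Solvability of general networks is undecidable [8], and exact achievability reduces to the two-session case [9]. These results allow unlimited mixing and give no constant gap.

This paper makes the following contributions.

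1) For two sessions on a directed acyclic graph (DAG), it is NP-hard to tell whether the pairwise region is a full rectangle or is within $\epsilon$ of the time-sharing triangle (Theorem 1). Unless P = NP, no polynomial-time refinement of [1] improves the worst-case guarantee of routing by a constant. This also holds for the logarithmic utility used in [1].

2) With no complexity assumption, for every $D$ there are two-session networks in which coding doubles the routing rates, up to $\epsilon$, while codes that mix at most $D$ packets per symbol gain almost nothing (Corollary 2).

3) With many sessions and $d$ packets per symbol, routing gives a $d$-approximation, and a $(d-\epsilon)$-approximation is NP-hard (Theorem 2).

Section II gives the model and the tools, and Section III states the results. Sections IV and V construct the networks, and Section VI concludes. The longer proofs are in the appendices.

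## II. Settings and Preliminaries

### A. System Settings

A network is a DAG with link capacities $C_e$ and $N$ unicast sessions $(s_i,t_i)$. A *code* has a finite alphabet $\mathbb A$ with $|\mathbb A|\ge2$ and a block length $T$. A packet is an element of $\mathbb A$.

Source $s_i$ holds $n_i$ packets. The content $Z_e$ of link $e$ consists of at most $TC_e$ packets, computed by an arbitrary function of what the tail of $e$ holds or receives. Sink $t_i$ must recover the packets of $s_i$ without error. The rates are $R_i=n_i/T$.

A code has *order* $D$ if every transmitted packet, viewed as a function of the source packets, depends on at most $D$ of them. Let $\mathcal R_D$ be the closure of the set of rate vectors of these codes. Pairwise codes are those of order two. A *scalar XOR code* is a linear code with $\mathbb A=\mathrm{GF}(2)$ and $T=1$.

Link $e$ *carries* a source packet $x$ if $Z_e$ depends on $x$. Three facts follow from the definitions.

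- **(F1)** In a code of order $D$, link $e$ carries at most $DTC_e$ source packets.
- **(F2)** If $e$ carries $x$, then $e$ ends a path from the source of $x$ on which every link carries $x$.
- **(F3)** Fixing some source packets to constants leaves a code for the others, in which no link carries a packet that it did not carry before.

In entropy calculations, source packets are independent and uniform, and logarithms have base $|\mathbb A|$.

### B. Preliminary Results

*Proposition 1:* If $\vec R\in\mathcal R_D$, then fractional routing supports $\vec R/\min\{D,N\}$.

*Proof:* Route each source packet to its sink along a path given by (F2). By (F1), the load on each link is at most $D$ times its capacity. Alternatively, each session alone can be routed at its min-cut rate, and the $N$ sessions can share time. ■

We use the following form of label cover, with parameters $k$ and $W=6^k$. There are vertex sets $\mathcal U,\mathcal V$ and constraints $(u_j,v_j,\pi_j)$, $j=1,\dots,L$, with $u_j\in\mathcal U$, $v_j\in\mathcal V$, and $\pi_j:[W]\to[3^k]$. Each $u$ lies in $2^k$ constraints and each $v$ lies in $5^k$ constraints. A labeling satisfies constraint $j$ if $\pi_j$ maps the label of $u_j$ to the label of $v_j$. Given lists of labels $\Lambda_u,\Lambda_v$, constraint $j$ is *matched* if $\pi_j(\Lambda_{u_j})\cap\Lambda_{v_j}\ne\emptyset$.

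*Lemma 1:* For every $\delta\in(0,1)$ there is a $k$ with $5^{-k}\le\delta$ for which it is NP-hard to distinguish the following cases, even if $L$ must exceed a prescribed constant.

- **YES:** There are $W$ labelings, each satisfying all constraints. Every label of every $u$ is used by exactly one of them, and every label of every $v$ by exactly $2^k$.
- **NO:** For every $K\ge1$, lists with $\sum_u|\Lambda_u|\le K|\mathcal U|$ and $\sum_v|\Lambda_v|\le K|\mathcal V|$ match at most $3K\delta L$ constraints.

This is a standard consequence of [10] and [11], derived in Appendix A. The use of evenly spread satisfying labelings comes from [10], [12].

### C. The Superposition Approach

Our basic element is a *crossing* $p$. It has five nodes $a_p,b_p,c_p,w_p,o_p$ and five unit-capacity links:
$$a_p\to b_p,\qquad b_p\to c_p,\qquad c_p\to w_p,\qquad a_p\to w_p,\qquad c_p\to o_p .$$
The link $b_p\to c_p$ is its *bottleneck*. If $x$ arrives at $b_p$ and $y$ arrives at $a_p$, the bottleneck can send $x+y$. Node $w_p$ then recovers $x$, while $o_p$ needs side information to recover $y$. A *lane* is a sequence of crossings in which a unit link joins each $w_p$ to the next $b_{p'}$.

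*Proposition 2:* For every $L$ there is a two-session network in which a pairwise scalar XOR code achieves $(1,L)$, while every superposition of codes with at most $g$ source packets each satisfies $R_1+R_2/L\le1+g/L$.

*Proof:* Join $s_1$ to $t_1$ through a lane of $L$ crossings. Add unit links $s_2\to a_p$ and $o_p\to t_2$ for all $p$, and a unit link $s_1\to t_2$. Sending $x+y_p$ on each bottleneck achieves $(1,L)$.

Each bottleneck separates $s_1$ from $t_1$, and together they separate $s_2$ from $t_2$. A component code with $(n_1,n_2)$ source packets therefore sends at least $\max\{Ln_1,n_2\}$ packets on bottlenecks. Since $n_2\le g$, this is at least $(Ln_1+n_2)/(1+g/L)$. Sum over the components and compare with the total bottleneck capacity $L$. ■

The PINC region has $g=2$, so it can lose almost the whole pairwise gain. A richer formulation would handle this example. We show next that every efficient formulation has the same worst case, unless P = NP.

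## III. Problem Formulation and Main Results

Given positive demands $r_i$, let
$$\lambda_D=\max\{\lambda:(\lambda r_1,\dots,\lambda r_N)\in\mathcal R_D\}.$$
A *rate control algorithm of order* $D$ returns a rational point $\vec R\in\mathcal R_D$. It may be centralized, and it need not produce a code. It has *ratio* $c$ if it always achieves $\min_iR_i/r_i\ge\lambda_D/c$. By Proposition 1, the routing linear program has ratio $\min\{D,N\}$.

*Theorem 1:* Fix $D\ge2$ and $\epsilon\in(0,1)$. Given a two-session DAG and demands $r_1,r_2$, it is NP-hard to distinguish the following cases.

- A pairwise scalar XOR code achieves $(r_1,r_2)$.
- Every $(R_1,R_2)\in\mathcal R_D$ satisfies
$$\frac{R_1}{r_1}+\frac{R_2}{r_2}\le1+\epsilon. \tag{1}$$

This holds for networks in which the min-cut of session $i$ is $r_i$ and codes of unrestricted order achieve $(r_1,r_2)$.

*Corollary 1:* Assume P ≠ NP, and fix $D\ge2$ and $c<2$. On two-session DAGs, no polynomial-time rate control algorithm of order $D$ has ratio $c$. None always comes within an additive $c$ of the maximum of $\log_2R_1+\log_2R_2$ over $\mathcal R_2$. Optimal routing meets both guarantees with $c=2$.

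*Proof:* The output must satisfy (1) on some network of the first kind, since otherwise testing (1) would separate the two cases. On that network the algorithm loses a factor of at least $2/(1+\epsilon)$, and at least $2-2\log_2(1+\epsilon)$ in utility. Take $\epsilon$ small. The last claim follows from Proposition 1. ■

Applying the reduction to a NO instance gives an unconditional statement.

*Corollary 2:* For every $D\ge 2$ and $\epsilon\in(0,1)$ there is a two-session DAG with capacity region $[0,r_1]\times[0,r_2]$ on which all codes of order $D$ satisfy (1).

*Theorem 2:* Fix $D\ge d\ge2$ and $\epsilon\in(0,1)$. Given a DAG with any number of unicast sessions and their demands, it is NP-hard to distinguish the following cases.

- A scalar XOR code of order $d$ meets all demands.
- $\lambda_D\le(1+\epsilon)/d$.

Hence, unless P = NP, the best constant ratio of a polynomial-time rate control algorithm of order $d$ is exactly $d$.

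## IV. The Two-Session Network

### A. A Row

Take an instance of Lemma 1, numbered so that the constraints at each $u$ form a consecutive block. A *row* consists of the following parts.

- There is a crossing $p=(j,\ell)$ for each $j\in[L]$ and $\ell\in[W]$. Its nodes have *position* $j$.
- There are hubs $h_0,\dots,h_{|\mathcal U|}$, where $h_n$ has position $n2^k$.
- Let $u$ be the vertex of the $n$-th block. For each $\ell$, the crossings $(j,\ell)$ of that block form the lane $(u,\ell)$, in increasing order of $j$. A unit link, the *gate* of the lane, joins $h_{n-1}$ to its first node $b_p$. Another unit link joins its last node $w_p$ to $h_n$.
- A *start link* enters $h_0$, an *end link* joins $h_{|\mathcal U|}$ to a node $z$, and a *delivery link* leaves $z$. Each has capacity $W$.
- For each $v$ and $\ell'\in[3^k]$, a *tap* $z\to\tau_{v,\ell'}$ has capacity $2^k$. For each $p=(j,\ell)$, a link of capacity $2^k$ joins $\tau_{v_j,\pi_j(\ell)}$ to $o_p$. We say that the corresponding tap *feeds* $o_p$.

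The taps of a row have total capacity $|\mathcal V|W\le\delta LW$.

### B. Connecting the Rows

Take $M$ levels of $P$ rows each. For each $p$, unit *column links* match the nodes $o_p$ of level $i$ bijectively to the nodes $a_p$ of level $i+1$. The column links from level $M$ go to $t_2$. A column link has the position of its tail.

Source $s_2$ has a unit link to each $a_p$ of level 1. All start links leave $s_1$, and all delivery links enter $t_1$. Set
$$r_1=MPW,\qquad r_2=PLW,$$
and add a link $s_1\to t_2$ of capacity $r_1$. The network is acyclic.

The *row graph* is the undirected multigraph whose vertices are the rows and whose edges are the column links between them.

*Lemma 2:* For fixed $M$ and $K$, one can choose $P$ and the matchings in polynomial time so that the row graph has no cycle of length at most $2MK$.

Appendix B proves this by the method of Margulis [13].

### C. The Coding Scheme

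In the YES case, each row receives $W$ packets of session 1, one for each labeling. A packet $x$ follows the lanes selected by its labeling. It is then sent to $t_1$ and on the taps selected by its labeling. Each lane gets one packet and each tap gets $2^k$.

At every crossing, $x$ meets a packet $y$ of session 2, and the bottleneck sends $x+y$. Since the labeling satisfies the constraint, the tap that feeds $o_p$ supplies $x$. Thus $w_p$ forwards $x$ and $o_p$ forwards $y$. This pairwise code achieves $(r_1,r_2)$.

For any instance, we may instead leave the taps idle and let $o_p$ forward the bottleneck packet. Sink $t_2$ removes the accumulated interference using its link from $s_1$. This code achieves $(r_1,r_2)$ with order $M+1$. The links into $t_1$ and out of $s_2$ show that the min-cuts are exactly $r_1$ and $r_2$.

A code of order much smaller than $M$ cannot let interference accumulate in this way. It must cancel most of it, and the large girth leaves the taps as essentially the only means of doing so. Appendices C and D make this precise and prove (1) in the NO case.

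## V. Codes of Higher Order

For Theorem 2 we nest rows inside one another. A *port* is a pair consisting of an input node with no incoming links and an output node with no outgoing links. Let $\mathcal N_0$ be a single unit link, whose two ends form a port. In this construction, only copies of this link are called bottlenecks.

Suppose that $\mathcal N_{i-1}$ has $m$ ports. Put $Q=Lm^2$ and $\xi_q=(q,q^2)$ for $q\in[m]$. Construct $\mathcal N_i$ as follows.

1) For each $(j,\ell,\omega)\in[L]\times[W]\times\mathbb Z_Q^2$, take a copy of $\mathcal N_{i-1}$ with its sessions. Call it a *cell* at position $j$.

2) For each $(q,\omega)\in[m]\times\mathbb Z_Q^2$, take a row with its own source and sink. This is a session of *type* $i$ and demand $W$.

3) In this row, delete each link $b_p\to c_p$, where $p=(j,\ell)$. Identify $b_p$ and $c_p$ with the input and output of port $q$ of cell $(j,\ell,\omega+j\xi_q)$.

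4) The pairs $(a_p,o_p)$ of the new rows are the ports of $\mathcal N_i$.

Every port of every cell is used once, so ports correspond bijectively to bottlenecks. Using directions in convex position to force straight paths is a known device [14].

The final network is $\mathcal N_{d-1}$, with each port made into a session of type $d$ and demand 1. It is acyclic and, for fixed $d$, has polynomial size.

In the YES case, use the row code of Section IV-C at every stage. By induction, $\mathcal N_i$ serves its sessions and copies each port input to its output. Every transmitted packet is a sum of at most one port input and at most $i$ source packets. The final code therefore has order $d$ and meets all demands. Appendix E treats the NO case.

## VI. Conclusion

The PINC region can miss almost all of the gain of pairwise coding. Unless P = NP, so does every polynomial-time rate control algorithm of fixed order, already for two sessions.

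The converses concern zero-error codes of fixed order, and they do not show that unrestricted capacity is hard to approximate. The demands in Theorem 1 are unequal, so that theorem does not settle the unweighted sum rate. For fixed $N\ge3$ and $d\ge3$, we leave open whether the ratio $\min\{d,N\}$ is optimal.

## Appendix A: Proof of Lemma 1

We use two published results.

- For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [10].
- If a two-prover one-round game with bounded answer sets has value at most $1-\gamma/2$, its $k$-fold parallel repetition has value at most $2^{-ck}$. Here $c>0$ depends only on $\gamma$ and the bound on the answer sets [11].

Given such a graph, let $\mathcal U$ be the set of $k$-tuples of edges and $\mathcal V$ the set of $k$-tuples of vertices. A label of $u$ properly colors the ends of each of its edges, and a label of $v$ colors each of its vertices. There is a constraint whenever each coordinate of $v$ is an end of the corresponding edge of $u$. It requires the colors to agree coordinatewise. The degrees are $2^k$ and $5^k$. Taking disjoint copies of the graph makes $L$ as large as required.

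If the graph has a proper coloring, permute its three colors independently in each coordinate. The resulting $6^k$ labelings have the YES property.

For the other case, choose $k$ with $2^{-ck}\le\delta^3$ and $5^{-k}\le\delta$. No labeling then satisfies more than $\delta^3L$ constraints. By regularity, at most $2K\delta L$ constraints touch a list longer than $1/\delta$. A uniform choice from each nonempty list satisfies each remaining matched constraint with probability at least $\delta^2$, so there are at most $\delta L$ of those. The total is at most $3K\delta L$. ■

## Appendix B: Proof of Lemma 2

The matrix $\mathbf A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose $\mathbf B$ freely generate a free group (Sanov's theorem; see [13]). Hence so do the matrices $\mathbf g_t=\mathbf A^t\mathbf B\mathbf A^{-t}$, $1\le t\le n$, where $n=(M-1)LW$. These matrices and their inverses have absolute row sums at most $3(2n+1)^2$.

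Put $Q=(3(2n+1)^2)^{2MK}+2$. A nonempty reduced word of length at most $2MK$ in the $\mathbf g_t$ is not the identity, and its entries have absolute value at most $Q-2$. It is therefore not the identity modulo $Q$.

Index the rows of each level by $\mathrm{SL}_2(\mathbb Z_Q)$, which has at most $Q^4$ elements. Assign a distinct $t$ to each pair $(i,p)$ with $i<M$, and match row $\omega$ of level $i$ to row $\omega\mathbf g_t$ of level $i+1$ at crossing $p$. Consecutive edges of a cycle have different indices $t$. A cycle of length at most $2MK$ would thus give a word of the kind just excluded. ■

## Appendix C: Lemma 3

Fix a code and a set $B$ of nodes that contains no source. Let $E(B)$ be the set of links with head in $B$. Those with tail outside $B$ are the *inputs* of $B$.

For a source packet $x$, call two links of $E(B)$ adjacent if both carry $x$ and they share an endpoint in $B$. The connected classes of links carrying $x$ are the *$x$-components*.

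*Lemma 3:* For every $x$, assign an arbitrary value of $x$ to each $x$-component. For $e\in E(B)$, let $\tilde Z_e$ be $Z_e$ evaluated at the values assigned to the components containing $e$. If the inputs of $B$ are given the contents $\tilde Z_e$, the code produces $\tilde Z_e$ on every link of $E(B)$. A sink in $B$ decodes each of its packets $x$ to the value assigned to the $x$-component at that sink.

*Proof:* At a node of $B$, all incident links of $E(B)$ that carry $x$ lie in one $x$-component. A single assignment of the source packets therefore produces the values $\tilde Z_e$ on all of its incident links in $E(B)$. The encoding and decoding rules of the node are correct for that assignment. The claim follows by induction in topological order. ■

## Appendix D: Proof of Theorem 1

It remains to prove (1) in the NO case. Choose the constants in the following order:

- an integer $K\ge20D/\epsilon$;
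- a perfect square $M$ with $(K+D)/\sqrt M\le\epsilon/4$;
- $\delta$ with $(1+3K)\delta\le\epsilon/4$, and then $k$ from Lemma 1.

Require $L\ge40KM2^k/\epsilon$. The number of bottlenecks is
$$n=MPLW=Lr_1=Mr_2 .$$
Consider any code of order $D$, with rates $R_1,R_2$.

*Step 1: Remove widely spread packets.* The start links, end links, gates, taps, and column links have total capacities $\mu r_1$, where $\mu=1,1,|\mathcal U|,|\mathcal V|,L$, respectively. Fix to a constant every session-1 packet that is carried by more than $K\mu$ links of one of these classes. By (F1), at most $5DTr_1/K$ packets are fixed.

Let $X$ be the set of remaining session-1 packets and $Y$ the set of session-2 packets. Then
$$T(R_1-5Dr_1/K)\le|X|\le Tr_1,\qquad |Y|=TR_2. \tag{2}$$
By (F3), each $x\in X$ is carried by at most $K\mu$ links of each class in the restricted code, which we use from now on.

*Step 2: Two families of cuts.* For a position $j$, let $B_j$ contain $t_1$, all nodes $z$ and $\tau$, and all hubs and crossing nodes of position at least $j$, except the nodes $b_p$ of position $j$. Its inputs are the bottlenecks of position $j$ and links from $s_2$.

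For a level $i$, let $B^i$ contain $t_2$, all rows of levels greater than $i$, and the nodes $c_p,o_p,\tau$ of level $i$. Its inputs are the bottlenecks and taps of level $i$ and links from $s_1$.

For a bottleneck $e$ of position $j$ and level $i$, define two subsets of the packets $x\in X$ that $e$ carries.

- $x\in A_e$ if the $x$-component of $e$ in $B_j$ contains a link into $t_1$.
- $x\in F_e$ if the $x$-component of $e$ in $B^i$ contains no other input of $B^i$ and no link into $t_2$.

Put
$$\eta_e=H(Z_e\mid Y,X\setminus F_e),\qquad J_j=\bigcup_{e\text{ at position }j}(A_e\setminus F_e).$$
Unions and sums over $e$ in this appendix range over bottlenecks.

Apply Lemma 3 to $B_j$. Give $Y$ its true values. Give each $x\in X$ its true value on the component at $t_1$, and its value in an independent copy $X'$ on all other components. Then $Y$ and the $\tilde Z_e$ of position $j$ determine $X$. Conditioning on $Y,X',J_j$ gives
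$$
\begin{aligned}
|X|-|J_j|&\le\sum_{e\text{ at position }j}H(\tilde Z_e\mid Y,X',J_j)\\
&=\sum_{e\text{ at position }j}H\big(Z_e\mid Y,\,X\setminus(A_e\setminus J_j)\big)
\le\sum_{e\text{ at position }j}\eta_e .
\end{aligned}\tag{3}
$$
The last step uses $A_e\setminus J_j\subseteq F_e$.

Next apply Lemma 3 to $B^i$. For each bottleneck $e$ of level $i$ and each $x\in F_e$, give the $x$-component of $e$ a fresh independent uniform value. These components are distinct by the definition of $F_e$. Give all other components their true values.

Let $\tilde Z$ collect the resulting contents of the level-$i$ bottlenecks, and let $\Theta$ collect those of the level-$i$ taps. The links from $s_1$ keep their true contents, so $(\tilde Z,\Theta,X)$ determines $Y$. Given $(X,Y)$, the $\tilde Z_e$ are independent, with conditional entropies $\eta_e$. Therefore
$$
|Y|\le H(\Theta)+H(\tilde Z)-H(\tilde Z\mid X,Y)
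\le\delta TPLW+\sum_{e\text{ at level }i}(T-\eta_e). \tag{4}
$$
When (3) is summed over $j$ and (4) over $i$, the terms $\eta_e$ cancel:
$$L|X|+M|Y|\le(1+\delta)Tn+\sum_j|J_j|. \tag{5}$$

*Step 3: The rows reached by one packet.* Fix $x\in X$. An *entry* is a start link or column link that carries $x$ into a row. Let $\mathcal F_x$ be the subgraph of the row graph formed by the rows with an entry and the column links carrying $x$ between them.

A *root* is a row whose start link carries $x$. For every other row of $\mathcal F_x$, choose one entry as its *parent link*. By (F2), the parent links form at most $K$ rooted trees, each of depth less than $M$.

Suppose that $\mathcal F_x$ has a cycle. Contracting the trees leaves a multigraph with a cycle of at most $K$ edges, possibly a loop. Expanding that cycle through the trees gives a cycle of length at most $K(2M-1)$, contrary to Lemma 2. So $\mathcal F_x$ is a forest, and fewer than $K$ of its edges are not parent links.

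Call a row *special* if it is a root, an endpoint of one of these non-parent edges, or a row whose end link carries $x$. The *core* consists of the special rows and their ancestors along parent links. It has at most $4KM$ rows, and these have at most $5KM$ entries in total.

A non-core row of $\mathcal F_x$ has exactly one entry. Its end link does not carry $x$, so neither do its taps or its delivery link. Every column link carrying $x$ out of it enters $t_2$ or is the parent link of another non-core row. The non-core rows thus form disjoint trees, called *branches*. Each is attached to the core by one column link, its *stem*.

Call a branch *long* if its stem leaves a level at most $M-\sqrt M$ and the branch sends a column link carrying $x$ into $t_2$. Counting its stem, a long branch accounts for more than $\sqrt M$ column links carrying $x$. By Step 1, there are at most $KL/\sqrt M$ long branches.

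*Step 4: Bound the sets $J_j$.* Suppose that $x\in A_e\setminus F_e$, where $e$ is the bottleneck of a crossing $p=(j,\ell)$ at a level $i\le M-\sqrt M$. We claim that one of the following holds.

(a) The stem of a long branch has position $j$.

(b) A column link that is an entry of a core row has position $j$.

(c) The row of $e$ is in the core, and the tap that feeds $o_p$ carries $x$.

First let the row of $e$ be in the core, and suppose that (b) and (c) fail. In $B^i$, the $x$-component of $e$ can continue only through $c_p\to o_p$ and the next column link into a branch. That branch has no other entry. Since $x\notin F_e$, the component must reach $t_2$, and (a) holds.

Now let the row of $e$ lie in a branch whose stem has position $j_0$. By (F2), a path carrying $x$ leads from the stem to $e$. It uses no end link, so positions do not decrease along it, and $j_0\le j$.

Since $x\in A_e$, the $x$-component of $e$ in $B_j$ reaches $t_1$ and must leave the branch. Only the stem and links into $t_2$ carry $x$ across the boundary of the branch, and $t_2\notin B_j$. Hence the stem belongs to $E(B_j)$, which gives $j_0\ge j$. Thus $j_0=j$.

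In $B^i$, the $x$-component of $e$ can continue only into the subtree below $o_p$, whose rows have no other entries. Since $x\notin F_e$, it reaches $t_2$. The branch is long, and (a) holds. This proves the claim.

Cases (a) and (b) account for at most $KL/\sqrt M$ and $5KM$ positions, respectively. In case (c), trace $x$ backward from $e$ along its lane. Either $x$ entered the lane through some node $a_{p'}$, or the gate of the lane carries $x$. The first possibility uses an entry of a core row, so it accounts for at most $5KM2^k$ positions.

For the second possibility, let $\Lambda_u$ and $\Lambda_v$ list the labels whose gates and taps, respectively, carry $x$ in some row. Then $\ell\in\Lambda_{u_j}$ and $\pi_j(\ell)\in\Lambda_{v_j}$, so constraint $j$ is matched. By Step 1 and Lemma 1, this accounts for at most $3K\delta L$ positions.

Finally, the last $\sqrt M$ levels contain $n/\sqrt M$ bottlenecks, each carrying at most $DT$ source packets. Since $L|X|\le Tn$, summing over $x$ gives
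$$\sum_j|J_j|\le Tn\left(3K\delta+\frac{K+D}{\sqrt M}+\frac{10KM2^k}{L}\right).$$
Substitute this in (5), divide by $Tn$, and use (2):
$$\frac{R_1}{r_1}+\frac{R_2}{r_2}\le1+\frac{5D}{K}+(1+3K)\delta+\frac{K+D}{\sqrt M}+\frac{10KM2^k}{L}\le1+\epsilon .$$
The bound passes to the closure $\mathcal R_D$. ■

## Appendix E: Proof of Theorem 2

Consider a code of order $D$ in the NO case. We identify a session of type less than $d$ with its row.

*Step 1: Paths are straight.* A path that leaves a cell at position $j$ next enters a cell at position $j+1$, ends, or leaves the enclosing copy of $\mathcal N_i$. By downward induction on $i$, it never returns to a copy that it has left. In particular, no path joins distinct cells at the same position of one copy.

Let $\sigma=(q,\omega)$ be a row, and consider a path from one of its cells to another, $n<L$ positions later. If the path leaves successive cells through ports $q_1,\dots,q_n$, then $\sum_t\xi_{q_t}\equiv n\xi_q\pmod Q$. All coordinates are less than $Q$, so this is an equality of integers. It gives $\sum_t(q_t-q)^2=0$. The path therefore follows $\sigma$ between cells. This has two consequences.

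- **(P1)** A path from the source of $\sigma$ into its cell at crossing $(j,\ell)$ uses the gate of lane $(u_j,\ell)$ of $\sigma$.
- **(P2)** A path to the sink of $\sigma$, starting at its source or in one of its cells at position $j$, passes through a node $c_{(j,\ell)}$ of $\sigma$.

*Step 2: Divide each bottleneck among its sessions.* A bottleneck $e$ belongs to one session of each type. For $i<d$, let $\theta_i(e)$ be the tap that feeds the corresponding node $o_p$ in its type-$i$ row. By construction, $Z_e$ and the contents of $\theta_1(e),\dots,\theta_{i-1}(e)$ determine everything received at the corresponding port output of $\mathcal N_{i-1}$.

A *slice* of a row is its set of $W$ bottlenecks at one position. A type-$d$ session has one slice, consisting of its single bottleneck. The slices of each type partition the bottlenecks.

Let $\Psi$ be a slice of a session $\sigma$ of type $i$. A packet $x$ of $\sigma$ is *spoiled at* $\Psi$ if, for some $e\in\Psi$, one of the following holds:

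(i) $\theta_{i'}(e)$ carries $x$ for some $i'\ne i$;

(ii) $i<d$, and both $e$ and $\theta_i(e)$ carry $x$.

Let $X_\Psi$ be the set of packets of $\sigma$ not spoiled at $\Psi$. For $e\in\Psi$, let $X_i(e)$ be the packets of $X_\Psi$ that $e$ carries. No tap $\theta_{i'}(e)$, for any $i'$, carries a packet of $X_i(e)$. Define
$$I_i(e)=I\big(Z_e;X_i(e)\ \big|\ \text{all source packets outside }X_1(e)\cup\dots\cup X_i(e)\big).$$
The chain rule gives
$$\sum_{i=1}^dI_i(e)\le H(Z_e)\le T. \tag{6}$$

Fix a slice $\Psi$ of type $i$. Put $Y_e=\bigcup_{i'<i}X_{i'}(e)$ for $e\in\Psi$. For distinct $e\in\Psi$, these packets originate in different cells at the same position and cannot reach one another's cells.

Let $O$ consist of all source packets outside $X_\Psi\cup\bigcup_{e\in\Psi}Y_e$. The taps $\theta_{i'}(e)$ with $i'<i$ and $e\in\Psi$ depend only on $O$. Hence $O$ and $Z_\Psi=(Z_e)_{e\in\Psi}$ determine $X_\Psi$. For $i<d$ this follows from (P2). For $i=d$ the sink is itself the port output.

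Given $(O,X_\Psi)$, the variables $Z_e$, $e\in\Psi$, depend on the disjoint sets $Y_e$ and are independent. Therefore
$$|X_\Psi|=I(X_\Psi;Z_\Psi\mid O)\le\sum_{e\in\Psi}I(X_\Psi;Z_e\mid O)=\sum_{e\in\Psi}I_i(e).$$
Let $m$ be the total number of bottlenecks. Summing over all slices and using (6) gives
$$\sum_\Psi|X_\Psi|\le Tm. \tag{7}$$

*Step 3: Count the spoiled pairs $(x,\Psi)$.* Two sessions of different types share at most one bottleneck. This is immediate if one has type $d$. Otherwise, the session of lower type lies inside one cell, of which the other session uses at most one port.

In case (i), the packet and the tap therefore determine $\Psi$. There are $m/(LW)$ rows of each type less than $d$, so the total tap capacity is at most $d\delta m$. By (F1), case (i) contributes at most $dD\delta Tm$ pairs.

For case (ii), fix a row and a constant $K\ge1$. Its session has at most $TW$ packets. By (F1), at most $2DTW/K$ of them are carried by more than $K|\mathcal U|$ of its gates or more than $K|\mathcal V|$ of its taps. Each of these contributes at most $L$ pairs.

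For any other packet, form lists from the gates and taps of the row that carry it. By (P1), case (ii) at position $j$ implies that constraint $j$ is matched. Lemma 1 allows at most $3K\delta L$ such positions. Over all rows, case (ii) thus contributes at most $d(2D/K+3K\delta)Tm$ pairs.

*Step 4: Conclude.* Suppose that every session achieves at least $\lambda$ times its demand. The demand of a session equals the size of each of its slices. There are therefore at least $\lambda dTm$ pairs $(x,\Psi)$ in which $x$ is a packet of the session of $\Psi$. By (7) and Step 3,
$$\lambda d\le1+d\left(D\delta+\frac{2D}{K}+3K\delta\right).$$
Choose $K\ge4dD/\epsilon$, and then $\delta$ with $d(D+3K)\delta\le\epsilon/2$. This gives $\lambda_D\le(1+\epsilon)/d$. The last statement of the theorem follows by taking $D=d$ and applying Proposition 1. ■
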